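\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{flushleft}
{\huge \bf The Asymptotic Optimality of Multivariate Stable Projections}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT. We study the estimation of $\sum_i|a_i|^\alpha$, for fixed $0<\alpha<2$, from a stream of insertions and deletions of unrestricted length whose final counts satisfy $|a_i|\le M$, $i=1,\dots,n$. Hash functions are available free of charge. We show that the least storage with which any algorithm attains relative mean squared error $\epsilon^2$ is $(1+o(1))\,\epsilon^{-2}\log_2(n^{1/\alpha}M)/J^*_\alpha$ bits, provided that $\epsilon\to0$, $1/\epsilon=n^{o(1)}$ and $\epsilon^{-1}\log n=M^{o(1)}$. Here $J^*_\alpha$ is the supremum of the Fisher information per dimension over symmetric multivariate $\alpha$-stable laws, and projections built from these laws attain the bound. We do not evaluate $J^*_\alpha$ in closed form. We give explicit bounds, which show that the classical sketch with independent rows has efficiency tending to one as $\alpha\to0$ and as $\alpha\to2$, and above 55\% at $\alpha=1$.}

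\section{Introduction}

Stable random projections are the standard device for estimating an $\ell_\alpha$ norm from a data stream with deletions \citep{Indyk}. Each item is hashed to independent $\alpha$-stable variables, and weighted sums of the hash values are stored. The sums form a sample from a scale family whose parameter is the norm. With $\alpha$ near zero, the same device approximates the number of distinct items \citep{CDIM}. \cite{CC} analysed this method statistically. They found that, as $\alpha\to0$, a sketch with $m$ rows supports relative variance $1/m$, the same as a sketch that stores $m$ maximal hash values.

Such an analysis takes the sketch as given and finds the best estimator. It does not say whether the sketch is a good one. The designer could use any other random matrix, could subsample the items, could work modulo primes, or could give up linearity. Existing lower bounds identify the storage requirement only up to an unspecified factor depending on $\alpha$ \citep{KNW}, so they do not determine the relative efficiency of competing methods.

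We show that, to first order, none of these alternatives improves on a stable projection whose rows may be dependent within blocks of fixed size. Consider streams of unrestricted length on $n$ types, with final counts in $[-M,M]$, and do not charge for the hash functions. For fixed $\alpha\in(0,2)$, the least number of bits that gives relative mean squared error $\epsilon^2$ is
\[
(1+o(1))\,\frac{\log_2(n^{1/\alpha}M)}{J^*_\alpha\,\epsilon^2},
\]
in the regime \eqref{eq:regime} below. This regime includes $M=n^\beta$, for any fixed $\beta>0$, with $\epsilon\to0$ more slowly than any power of $n$. The constant $J^*_\alpha$ is a Fisher information per dimension, maximised over multivariate stable laws. The same constant determines the least number of rows of a real linear sketch. We then bound $J^*_\alpha$ by two inequalities that hold in every dimension. One is sharp as $\alpha\to0$, and the other as $\alpha\to2$.

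Section~\ref{sec:defs} fixes the model and reviews earlier work. Section~\ref{sec:proj} introduces multivariate stable sketches and bounds their Fisher information. Section~\ref{sec:linear} compares them with arbitrary linear sketches, and Section~\ref{sec:storage} with arbitrary algorithms. Section~\ref{sec:conclude} states what remains open.

\section{Definitions and history}\label{sec:defs}

A {\em stream} is a finite sequence of updates $(i,d)$, with $i\in\{1,\dots,n\}$ and $d\in\Z$. The count $a_i$ is the sum of the quantities $d$ attached to type $i$. Throughout, $\alpha\in(0,2)$ is fixed, and the target is
\[
c=c(a)=\sum_i|a_i|^\alpha .
\]
An estimator $\hat c$ is {\em $\epsilon$-accurate} at $a$ if $\E(\hat c-c)^2\le\epsilon^2c^2$.

A {\em linear sketch with $m$ rows} consists of a random seed $\omega$, a real $m\times n$ matrix $A(\omega)$, and an estimator that is a function of $\omega$ and $Aa$. Let $m(n,\epsilon)$ be the least $m$ for which some linear sketch is $\epsilon$-accurate at every $a\in\R^n$.

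An {\em algorithm with $b$ bits} draws a seed $\omega$, which specifies its hash functions and is not counted as storage. It then reads the stream with an automaton having at most $2^b$ states. Transitions may be random, with probabilities depending on the seed, the state and the update. The estimate is a function of the seed and the final state. Let $b(n,M,\epsilon)$ be the least $b$ for which some algorithm is $\epsilon$-accurate on every stream whose final counts satisfy $\max_i|a_i|\le M$. The length of the stream and the intermediate counts are unrestricted. We study $b(n,M,\epsilon)$ when
\begin{equation}\label{eq:regime}
\epsilon\to0,\qquad \log(1/\epsilon)=o(\log n),\qquad \log(1/\epsilon)+\log\log n=o(\log M).
\end{equation}

Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. We write $X$ for a vector of independent variables with characteristic function $e^{-|\xi|^\alpha}$. These are symmetric because our counts have either sign; \cite{CC} use positive stable variables for non-negative counts. We need three standard facts \citep{Zol}. First, $\P(|X_1|^\alpha>u)\sim\kappa/u$ as $u\to\infty$, for a constant $\kappa>0$. Second, the density $p$ of $X_1$ is smooth and positive, and $xp'(x)/p(x)$ is bounded. Third, $|X_1|^{-\alpha}$ converges in distribution to a standard exponential variable as $\alpha\to0$.

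\subsection{Earlier work}

The problem goes back to \cite{AMS}, and stable projections to \cite{Indyk}. \cite{Li} and \cite{CC} study estimators for a given stable sketch. \cite{KNW} prove upper and lower bounds on storage that match up to constant factors. Their lower bound holds for short streams and constant error probability, and ours does not replace it in that setting. The case $\alpha=0$ has a larger order of magnitude \citep{WY}. \cite{PW25} construct other sketches from general L\'evy processes.

Sharp constants are known for some neighbouring problems. \cite{PW21} find the best ratio of entropy to Fisher information within a class of cardinality sketches without deletions. \cite{BGK} find the optimal dimension of a Johnson--Lindenstrauss map, which concerns $\alpha=2$. We know of no earlier result that identifies an optimal family of sketches, including the leading constant, for any $\alpha\in(0,2)$.

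Several of our tools have a history. Proposition~\ref{prop:lattice} is a version, with no loss in the number of states, of the reduction of \cite{Ganguly} and \cite{LNW} from algorithms to lattices. \cite{GLWYZ} transfer lower bounds from real to integer sketches by using short vectors in the kernel. We use that idea at many scales simultaneously. The scales are linked by a minimum over sublattices, of the kind found in the reduction theory of \cite{Grayson}. The Cauchy--Schwarz step in part~(i) of Proposition~\ref{prop:fisher} is in the spirit of thermodynamic uncertainty relations \citep{BS}.

\section{Random projections}\label{sec:proj}

\subsection{Multivariate stable sketches}

Let $A$ be a real matrix and put $Y=AX$. If the hash values $h(1),\dots,h(n)$ are independent copies of $Y$, then
\begin{equation}\label{eq:stable}
\sum_ia_ih(i)\overset{\mathcal D}{=}c^{1/\alpha}Y .
\end{equation}
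Let $J(A)$ be the Fisher information about $\theta$ in one observation of $e^{\theta/\alpha}Y$. It does not depend on $\theta$. If $S$ is the score of $e^{\theta/\alpha}X$ at $\theta=0$, then $J(A)=\Var\E(S\mid Y)$. Smooth compactly supported functions are dense in $L^2$ of the law of $Y$, so
\begin{equation}\label{eq:var}
J(A)=\sup_f\frac{\dot f^{\,2}}{\Var f(Y)},\qquad
\dot f=\frac{d}{d\theta}\E f(e^{\theta/\alpha}Y)\Big|_{\theta=0},
\end{equation}
where $f$ ranges over such functions. Define
\[
J^*_\alpha=\sup_{A\ne0}\frac{J(A)}{\rank A},
\]
the supremum being over matrices of all sizes. Write $J_\alpha$ for the value of $J$ at a $1\times1$ matrix. This corresponds to the classical sketch with independent rows, and $J_\alpha\le J^*_\alpha$. Deleting redundant rows does not change $J(A)$, so we may assume that $A$ has full row rank.

\begin{proposition}\label{prop:upper}
Fix $A$ of rank $m$ and $\delta\in(0,1)$. For all small $\epsilon$ and all $n$, there is a stable projection with at most $(1+\delta)m/(\epsilon^2J(A))$ rows that is $\epsilon$-accurate on $\R^n$. For integer counts with $\max_i|a_i|\le M$, the same accuracy is attained with $\log_2(n^{1/\alpha}M)+O(\log(1/\epsilon))$ bits per row.
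\end{proposition}

\begin{proof}
Let $g(\theta)$ and $v(\theta)$ be the mean and variance of $f(e^{\theta/\alpha}Y)$. By \eqref{eq:var} and continuity, we can choose $f$ and $\eta>0$ so that, on $[-\eta,\eta]$, we have $g'>0$ and
\[
e^{4\eta}\max v/\min (g')^2\le(1+\delta/3)/J(A).
\]
Store $L=\lceil(1+\delta/2)/(\epsilon^2J(A))\rceil$ independent copies $V_1,\dots,V_L$ of \eqref{eq:stable}, and $L'=2\lceil1/\epsilon\rceil+1$ further scalar stable projections $V'_j$. Let $c_0$ be the sample median of the $|V_j'|^\alpha$ divided by the median of $|X_1|^\alpha$. If $c_0=0$, output zero; this covers $a=0$.

Otherwise put $\theta=\log(c/c_0)$. The probability that $|\theta|>\eta$ is exponentially small in $L'$. Also $\P(c_0>uc)\le(C/u)^{L'/2}$ for a constant $C$, so $\E(c_0/c)^4=O(1)$.

Let $\hat\theta$ be the point of $[-\eta,\eta]$ at which $g$ is nearest to $\bar f=L^{-1}\sum_jf(V_j/c_0^{1/\alpha})$, and output $\hat c=c_0e^{\hat\theta}$. When $|\theta|\le\eta$,
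\[
|\hat c/c-1|\le e^{2\eta}|\bar f-g(\theta)|/\min g'.
\]
Given $c_0$, the mean of $\bar f$ is $g(\theta)$ and its variance is $v(\theta)/L$. This event therefore contributes at most $\epsilon^2(1+\delta/3)/(1+\delta/2)$ to the relative mean squared error. Its complement contributes $o(\epsilon^2)$, by the Cauchy--Schwarz inequality.

For the second claim, round each hash coordinate towards zero to a multiple of $\epsilon^9$. Keep each row, in units of $\epsilon^9$, modulo the least odd integer exceeding $2n^{1/\alpha}M\epsilon^{-9-12/\alpha}$. Read it as the residue of least absolute value. The rounding errors of different types are independent and symmetric, so the error in a row has variance at most $\epsilon^{18}|a|^2\le\epsilon^{18}c^{2/\alpha}$. Since $c^{1/\alpha}\le n^{1/\alpha}M$, the final value of a row is altered by the modular reduction with probability $O(\epsilon^{12})$.

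Hence, outside an event of probability $O(\epsilon^{10})$, every row is within $\epsilon^3c^{1/\alpha}$ of its exact value, $|\theta|\le\eta$, and the errors in the $V_j$ change $\bar f$ by $O(\epsilon^3)$. Modular reduction never increases an absolute value, so the bound on $\E(c_0/c)^4$ still holds. The error bound thus changes by $o(\epsilon^2)$.
\end{proof}

\subsection{Fisher information per dimension}

The definition of $J^*_\alpha$ involves every dimension, and even its finiteness needs proof. Put $\gamma=\alpha/2$ and
\[
\bar J_\alpha=\frac{2^{1-\gamma}\,\Gamma(\frac12+\gamma)}{\sqrt\pi\,\Gamma(1+\gamma)} .
\]

\begin{proposition}\label{prop:fisher}
For $0<\alpha<2$ we have {\rm(i)} $J^*_\alpha\le\bar J_\alpha\le2$, and {\rm(ii)} $J^*_\alpha\le1+3\alpha$. Moreover, {\rm(iii)} $J_\alpha$ and $J^*_\alpha$ both tend to $1$ as $\alpha\to0$, and both tend to $1/2$ as $\alpha\to2$.
\end{proposition}

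\begin{proof}
Let $A$ have $m$ independent rows and non-zero columns $v_j$. Let $\rho(dw)$ be the multiple of $w^{-1-\gamma}dw$ on $(0,\infty)$ for which $\int(1-e^{-w\xi^2/2})\rho(dw)=|\xi|^\alpha$. Let $\nu$ be the sum over $j$ of the images of $\rho$ under $w\mapsto\sqrt w\,v_j$. Take a Poisson process $\Xi$ on $\R^m$ with intensity $\nu$, and put $\Sigma=\sum_{y\in\Xi}yy^T$. Comparing characteristic functions, we may write $Y=\Sigma^{1/2}Z$, where $Z$ is standard normal and independent of $\Xi$.

The matrix $\Sigma$ is invertible, and remains so when finitely many points are deleted. The array $P_{yz}=y^T\Sigma^{-1}z$, indexed by $y,z\in\Xi$, is an orthogonal projection of rank $m$. For a point $y$ to be added to $\Xi$, put $q(y)=y^T\Sigma^{-1}y$ and $\lambda(y)=q(y)/(1+q(y))$. By the Sherman--Morrison formula, $\lambda(y)$ is the value of $P_{yy}$ after the addition.

We use the Mecke formula $\E\int\phi(y,\Xi)\nu(dy)=\E\sum_{y\in\Xi}\phi(y,\Xi\setminus y)$, and its analogue for pairs of distinct points \citep[Chapter~4]{LP}. It gives $\E\int\lambda\,d\nu=\E\tr P=m$. By homogeneity of $\rho$, the image of $\nu$ under $q$ is a multiple of $q^{-1-\gamma}dq$. Hence, for $\phi\ge0$,
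\begin{equation}\label{eq:lev}
\E\int\phi(q(y))\,\nu(dy)=m\,\frac{\int_0^\infty\phi(q)q^{-1-\gamma}dq}{\int_0^\infty q^{-\gamma}(1+q)^{-1}dq}.
\end{equation}
Fix a smooth compactly supported $f$.

\medskip
(i) Let $Y_s$ be the L\'evy process with $Y_1\overset{\mathcal D}{=}Y$, and let $p_s$ be its density. Its L\'evy measure $\bar\nu$ is symmetric, and is obtained from $\nu$ by multiplying $y$ by a scalar standard normal variable. Put $f_s(x)=\E f(x+Y_{1-s})$ and $\nabla_zf(x)=f(x+z)-f(x)$. The It\^o isometry for the martingale $f_s(Y_s)$ gives
\[
\Var f(Y)=\int_0^1e(s)\,ds,\q\quad e(s)=\tfrac12\iint(\nabla_zf_s(x))^2\{p_s(x)+p_s(x+z)\}\,dx\,\bar\nu(dz).
\]
The generator commutes with the semigroup, so for every $s\in(0,1)$,
\[
\dot f=-\tfrac12\iint\nabla_zf_s(x)\,\nabla_zp_s(x)\,dx\,\bar\nu(dz).
\]
By Cauchy--Schwarz, $\dot f^{\,2}\le e(s)\Delta(s)$, where
\[
\Delta(s)=\tfrac12\iint\frac{(\nabla_zp_s(x))^2}{p_s(x)+p_s(x+z)}\,dx\,\bar\nu(dz).
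\]
Scaling gives $\Delta(s)=\Delta(1)/s$. Integrating over $s$ and using \eqref{eq:var}, we obtain $J(A)\le2\Delta(1)$.

For densities $p$ and $\tilde p$, the divergence
\[
\tfrac12\int\frac{(p-\tilde p)^2}{p+\tilde p}=1-\int\frac{2p\tilde p}{p+\tilde p}
\]
is jointly convex, and is at most $1-(\int\sqrt{p\tilde p})^2$. We may therefore condition on $\Sigma$, obtaining the bound $1-\exp(-z^T\Sigma^{-1}z/4)$ for a shift by $z$. Averaging over the normal multiplier in $\bar\nu$ gives
\[
\Delta(1)\le\E\int\{1-(1+q(y)/2)^{-1/2}\}\,\nu(dy).
\]
In \eqref{eq:lev}, the numerator for this integrand is $2^{-\gamma}\Gamma(1-\gamma)\Gamma(\frac12+\gamma)/(\gamma\sqrt\pi)$, by integration by parts. The denominator is $\Gamma(1-\gamma)\Gamma(\gamma)$. Thus $J(A)\le m\bar J_\alpha$. The integrand is at most $\lambda(y)$, so $\bar J_\alpha\le2$.

\medskip
(ii) By (i), we may assume $\alpha\le1$. Put $F(\Sigma)=\E\{f(\Sigma^{1/2}Z)\mid\Sigma\}$. Differentiating with respect to the intensity of $\Xi$,
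\[
\dot f=\E\int\{F(\Sigma+yy^T)-F(\Sigma)\}\,\nu(dy).
\]
Split the integrand into two parts, with weights $\lambda(y)$ and $1-\lambda(y)$. By the Mecke formula, the first part equals $\E\{f(Y)(m-W)\}$, where $W=\int\lambda\,d\nu$ has mean $m$. The two-point formula gives
\[
\E W^2=\E\sum_{y\ne z}\Big(P_{yy}+\frac{P_{yz}^2}{1-P_{zz}}\Big)\Big(P_{zz}+\frac{P_{yz}^2}{1-P_{yy}}\Big).
\]
Since $P$ is a projection, $\sum_{z\ne y}P_{yz}^2=P_{yy}(1-P_{yy})$ and $P_{yz}^2\le(1-P_{yy})(1-P_{zz})$. With $\sigma=\sum_yP_{yy}^2$, the double sum is therefore at most $(m^2-\sigma)+2\sigma+(m-\sigma)$. Hence $\Var W\le m$.

For the second part, let $D_yF$ be the derivative of $F$ in the direction $yy^T$. Write the increment of $F$ as $\int_0^1D_yF(\Sigma+syy^T)\,ds$, and change variable to $\sqrt s\,y$. This map sends $\nu$ to $s^\gamma\nu$, and the second part becomes
\[
\E\int\tau(q(y))\,D_yF(\Sigma+yy^T)\,\nu(dy),\qquad
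\tau(q)=\int_0^1\frac{s^\gamma}{s+q}\,ds\le\log(1+1/q).
\]
By the Mecke formula this is $\E\sum_{y\in\Xi}\tau_yD_yF(\Sigma)$, with $0\le\tau_y\le-\log P_{yy}$. Put $u_y=\Sigma^{-1/2}y$ and $B=\sum_y\tau_yu_yu_y^T$. Gaussian integration by parts shows that $2D_yF(\Sigma)=\E[f(Y)\{(u_y^TZ)^2-|u_y|^2\}\mid\Xi]$. In particular $|D_yF(\Sigma)|=O(P_{yy})$, so these sums and integrals converge absolutely by \eqref{eq:lev}. We conclude that
\[
\dot f=\E\{f(Y)\Phi\},\qquad \Phi=m-W+\tfrac12(Z^TBZ-\tr B).
\]
Given $\Xi$, the last term has mean zero and variance
\[
\tfrac12\tr B^2=\tfrac12\sum_{y,z}\tau_y\tau_zP_{yz}^2\le\tfrac12\sum_yP_{yy}\log^2P_{yy}.
\]
By \eqref{eq:lev}, the right side has mean $\frac m2\E\log^2\beta$, where $\beta\sim{\rm Beta}(1-\gamma,\gamma)$. In terms of the digamma function,
\[
\E\log^2\beta=\psi'(1-\gamma)-\psi'(1)+\{\psi(1)-\psi(1-\gamma)\}^2 .
\]
This is convex in $\gamma$, vanishes at $0$, and equals $\pi^2/3+4\log^22<6$ at $\gamma=1/2$. It is thus at most $6\alpha$. Since $\E\Phi=0$, we get $J(A)\le\E\Phi^2\le m(1+3\alpha)$.

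\medskip
(iii) The upper limits follow from (i) and (ii). For the lower limits, apply the Cram\'er--Rao inequality to bounded statistics. The statistic $\cos(u^{1/\alpha}X_1)$ gives
\[
J_\alpha\ge\frac{2u^2e^{-2u}}{1+e^{-2^\alpha u}-2e^{-2u}},
\]
which tends to $1/2$ on letting $\alpha\to2$ and then $u\to0$. Next take $\phi(|X_1|^{-\alpha})$, with $\phi$ smooth and compactly supported. This gives $\liminf_{\alpha\to0}J_\alpha\ge\{\E\, T\phi'(T)\}^2/\Var\phi(T)$, where $T$ is standard exponential. The right side tends to $1$ as $\phi$ approaches the identity.
\end{proof}

\section{Comparison with general linear sketches}\label{sec:linear}

To obtain a lower bound we exchange the roles of the data and the hash values. If the {\em data} are independent stable variables, then every linear sketch has a multivariate stable law. The difficulty is that $c(X)$ fluctuates too much to determine the scale of $X$ to precision $\epsilon$. A small number of extra rows removes most of this fluctuation.

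\begin{proposition}\label{prop:prior}
Fix $\delta\in(0,1/13)$. There are constants $H$ and $C_0$ such that, for all small $\epsilon$, the following holds for some integer $N\in[1/\epsilon,\epsilon^{-C_0}]$ and some random vector $x=e^{\theta/\alpha}X\in\R^N$ with $|\theta|\le1$. Let $\omega$ be independent of $(\theta,X)$, let $A=A(\omega)$ have $N$ columns, and let $\hat c$ be a function of $(\omega,Ax)$. If
\begin{equation}\label{eq:loss}
\E\min\big\{\epsilon^{-2}(\hat c/c(x)-1)^2,\;H^2\big\}\le1+\delta,
\end{equation}
then $\E\rank A\ge(1-13\delta)/(\epsilon^2J^*_\alpha)$.
\end{proposition}

\begin{proof}
Divide the coordinates into $k=\lceil\delta\epsilon^{-2}\rceil$ blocks of size $D=k^p$, so that $N=kD$. The integer $p$ is chosen below, and $C$ denotes constants depending only on $\alpha$. Let $s_j(x)$ be the sum of the coordinates in block $j$, and put
\[
V(x)=c(x)-\sum_{j=1}^k|s_j(x)|^\alpha .
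\]

Let $U=N\log N$, and let $\bar X_i$ equal $X_i$ if $|X_i|^\alpha\le U$ and zero otherwise. Then $\P(\bar X\ne X)\to0$, $\E|\bar X_1|^\alpha\sim\kappa\log N$, and $\E|\bar X_1|^{2\alpha}\le CU$. By Chebyshev's inequality, $c(X)/(\kappa N\log N)\to1$ in probability.

Let $s$ be a sum of at most $D$ of the $\bar X_i$. For $u\le U$, truncation at $u^{1/\alpha}$ and Chebyshev's inequality give $\P(|s|^\alpha>u)\le CD/u$. For $u>U$, Chebyshev's inequality gives the bound $CDU^{2/\alpha-1}u^{-2/\alpha}$. Integrating, for small $\epsilon$,
\[
\E|s|^\alpha\le CD\{1+\log(U/D)\}\le CD\log k .
\]
Hence $v=\E V(\bar X)$ equals $\kappa N\log N\,\{1+O(1/p)+o(1)\}$.

Setting $\bar X_i$ to zero changes $V(\bar X)$ by $|\bar X_i|^\alpha+|s|^\alpha-|\bar X_i+s|^\alpha$, where $s$ is the sum of the rest of its block. Since $|\cdot|^{\alpha/2}$ is subadditive, the square of this change is at most $4|\bar X_i|^\alpha|s|^\alpha$. The Efron--Stein inequality now gives
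\[
\frac{\Var V(\bar X)}{v^2}\le\frac{CN\log N\cdot D\log k}{(N\log N)^2}\le\frac{C}{kp}.
\]
Choose $p$ so large that this is at most $\delta^2\epsilon^2/4$, and that $\kappa N\log N\le(1+\delta/2)v$.

Put $\theta=\epsilon u$, where $u$ is independent of $X$ and has a smooth density $\pi$ supported in $[-H/2,H/2]$. Take $H$ large enough to allow $\int(\pi')^2/\pi\le\delta$. Let $\hat u$ be the point of $[-H/2,H/2]$ nearest to
\[
\frac1\epsilon\Big(\frac{\hat c-\sum_j|s_j(x)|^\alpha}{v}-1\Big)
=\frac{c(x)}v\,\frac{\hat c/c(x)-1}\epsilon+e^\theta\,\frac{V(X)/v-1}\epsilon+\frac{e^\theta-1}\epsilon .
\]
With probability tending to one, $X=\bar X$ and $c(x)\le(1+\delta)v$. Always $|\hat u-u|\le H$. By \eqref{eq:loss} and Minkowski's inequality,
\[
\{\E(\hat u-u)^2\}^{1/2}\le(1+\delta)^{3/2}+\delta+o(1)\le1+4\delta .
\]

Given $\omega$, the estimator $\hat u$ is a function of at most $\rank A+k$ linear forms in $x$. The van Trees inequality \citep{GL} bounds its Bayes risk below by the reciprocal of the sum of the prior information and the Fisher information. Averaging over $\omega$ with Jensen's inequality,
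\[
\E(\hat u-u)^2\ge\{\delta+\epsilon^2J^*_\alpha(\E\rank A+k)\}^{-1}.
\]
The result follows from $(1+4\delta)^{-2}\ge1-8\delta$, $\epsilon^2k\le2\delta$ and $J^*_\alpha\le2$.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:prior}, with $\delta\to0$, give the following.

\begin{theorem}\label{thm:rows}
Fix $\alpha\in(0,2)$. If $\epsilon\to0$ and $\log(1/\epsilon)=o(\log n)$, then $m(n,\epsilon)\sim1/(\epsilon^2J^*_\alpha)$.
\end{theorem}

\section{Storage requirements of arbitrary algorithms}\label{sec:storage}

We first replace an algorithm by a lattice.

\begin{proposition}\label{prop:lattice}
Suppose that an algorithm with $b$ bits is $\epsilon$-accurate on every stream with $\max_i|a_i|\le M$. Then there are a seed $\omega'$, a subgroup $\Lambda(\omega')\subseteq\Z^n$ of index at most $2^b$, and a function of $(\omega',a+\Lambda)$ that is $\epsilon$-accurate at every such $a$.
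\end{proposition}

\begin{proof}
Fix the algorithm's seed. Call a stream {\em null} if all its counts are zero. Choose a distribution with full support on the null streams, including the empty one. Applying independent streams from this distribution defines an aperiodic Markov chain on the states.

Let $\mathcal C$ be a closed communicating class. Let $\mathcal C_a$ be the set of states that can be reached from $\mathcal C$ by a stream with counts $a$. This set is closed. From any of its states, a stream with counts $-a$ leads into $\mathcal C$. A null stream can then lead to any state of $\mathcal C$, and from there we can reach any state of $\mathcal C_a$. The concatenation is null, so $\mathcal C_a$ is a closed communicating class. It follows that $(\mathcal C_a)_{a'}=\mathcal C_{a+a'}$. Thus $\Z^n$ acts on a set of at most $2^b$ classes. The stabiliser $\Lambda$ of $\mathcal C$ has index at most $2^b$, and $\mathcal C_a$ depends only on $a+\Lambda$.

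Now present $T$ random null streams, then a fixed stream with counts $a$, and then $T$ more random null streams. As $T\to\infty$, the final state converges in law to the following. Draw a closed class $\mathcal C$ from a distribution not depending on $a$, and then draw a state from the stationary law of $\mathcal C_a$. Include the randomness for these draws in $\omega'$. By Fatou's lemma, the limiting estimator is $\epsilon$-accurate.
\end{proof}

Counts that range up to $M$ account for only $\log M$ of the cost of a row. To obtain the further $\alpha^{-1}\log n$, we use groups of types of geometrically increasing size. A volume computation shows that their costs add, even when the algorithm uses the same counters for all of them.

\begin{theorem}\label{thm:bits}
Fix $\alpha\in(0,2)$. In the regime \eqref{eq:regime},
\[
b(n,M,\epsilon)\sim\frac{\log_2(n^{1/\alpha}M)}{J^*_\alpha\,\epsilon^2},
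\]
and multivariate stable projections attain this bound.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:upper}. For the lower bound, fix $\delta$, and take $N$, $H$ and $x$ from Proposition~\ref{prop:prior}.

\medskip
{\em Step 1: pools of coordinates.} By \eqref{eq:regime}, we can choose $R$ and $K$ so that each of
\[
\log(1/\epsilon)+\log\log n,\qquad\log R,\qquad\log K,\qquad\log M
\]
is of smaller order than the next. Let $Q=\lceil K^\alpha\rceil$, and let $\ell\ge0$ be the largest integer with $2NQ^\ell\le n$. Form pools $w=0,\dots,\ell$ of $N$ coordinates each. A coordinate in pool $w$ stands for $Q^w$ types that are all given the same count. This embeds $\Z^d$ in $\Z^n$, where $d=N(\ell+1)$. Note that $R$ eventually exceeds every fixed power of $d/\epsilon$.

Apply Proposition~\ref{prop:lattice}, and let $\Lambda$ now denote the induced subgroup of $\Z^d$. Its index is at most $2^b$. Put $K_w=K$ for $w<\ell$, and $K_\ell=M/R^3$. A {\em stage} is a pair $(w,r)$ with $1\le r\le K_w$. The stages with $r\ge R^2$ have total logarithmic length
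\begin{equation}\label{eq:length}
\sum_{w=0}^\ell\log(K_w/R^2)=(1-o(1))\log(n^{1/\alpha}M).
\end{equation}

\medskip
{\em Step 2: a budget for dimensions.} Fix the seed. Let $E_w$ be the real span of the coordinates in pools $0,\dots,w$. At stage $(w,r)$, let $T$ be the diagonal map on $E_w$ that divides pool $w$ by $r$ and the earlier pools by $K$. Define
\[
\Psi(w,r)=-\log\det T+\min_{\Gamma\subseteq\Lambda\cap E_w}\log\det(T\Gamma).
\]
The minimum is over sublattices of every rank. The determinant of a lattice is its covolume in its own span, with $\det\{0\}=1$.

A lattice has finitely many sublattices of bounded determinant. Hence $\Psi(w,\cdot)$ is a minimum of finitely many smooth functions on $[1,K_w]$. Let $\Gamma$ be a minimiser. Let $P$ be the orthogonal projection onto the span $V$ of $T\Gamma$, and let $\Pi$ be the coordinate projection onto pool $w$. Differentiating a Gram determinant gives, for almost every $r$,
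\[
\frac{\partial\Psi}{\partial\log r}=N-\tr(P\Pi)=\tr\{\Pi(I-P)\Pi\}=:\mu(w,r).
\]

Every lattice of integer vectors has determinant at least one, so $\Psi(0,1)=0$. At stage $(w+1,1)$, any $\Gamma$ projects onto a lattice of integer vectors in pool $w+1$. Therefore $\det(T\Gamma)\ge\det(T(\Gamma\cap E_w))$, and $\Psi(w+1,1)\ge\Psi(w,K)$. Finally, the choice $\Gamma=\Lambda$ gives $\Psi(\ell,K_\ell)\le b\log2$. Consequently
\begin{equation}\label{eq:budget}
\sum_{w=0}^\ell\int_1^{K_w}\mu(w,r)\,\frac{dr}r\le b\log2 .
\end{equation}

We need two consequences of this construction. First, suppose that $T\Gamma$ has rank $j\ge1$. If $u$ is a primitive vector of its dual lattice, then $T\Gamma\cap u^\perp$ has determinant $|u|\det(T\Gamma)$. Minimality gives $|u|\ge1$. The transference theorem of \cite{Ban} states that, in rank $j$, the last successive minimum of a lattice times the first minimum of its dual is at most $j$. So $T\Gamma$ contains $j$ independent vectors of length at most $d$. Let $\zeta$ be uniform on the parallelepiped that they span, with $\zeta=0$ if $j=0$. Then
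\begin{equation}\label{eq:zeta}
|\zeta|\le d^2,\quad\text{and $\zeta$ is uniform on $V/T\Gamma$.}
\end{equation}

Second, within pool $w$, let $U$ be the span of the eigenvectors of $\Pi(I-P)\Pi$ with eigenvalue above $1-\delta$. Then $(1-\delta)\dim U\le\mu(w,r)$. On the orthogonal complement of $U$ in the pool, the eigenvalues of $\Pi P\Pi$ are at least $\delta$. For $y$ in that complement, the vector $v=P(\Pi P\Pi)^{-1}y$ lies in $V$, and satisfies $\Pi v=y$ and $|v|\le|y|/\sqrt\delta$. Hence
\begin{equation}\label{eq:weak}
y\text{ is congruent modulo $V$ to a vector on the earlier pools of length at most }|y|/\sqrt\delta .
\end{equation}

\medskip
{\em Step 3: an input for each stage.} Fix a stage with $r\ge R^2$. All error terms below are uniform in the stage and the seed. Place $x$ on pool $w$. Let $G\in E_w$ have independent centred normal coordinates, with standard deviation $R$ on pool $w$ and $R^3$ on the earlier pools. Take the count vector
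\[
a=\lfloor T^{-1}z\rfloor,\qquad z=R^2x+G,
\]
rounding each coordinate down, with zeros on the later pools. This input is independent of the seed.

With probability tending to one, $|x|\le R^{1/2}$, $c(x)\ge1$, and each coordinate of $G$ is within $d$ standard deviations of zero. On this event all counts lie in $[-M,M]$. Write $a=a^\circ+e$, where $a^\circ=rR^2x$. Count each coordinate with its multiplicity, and use $R^3\le rR$ and $K^\alpha\sum_{w'<w}Q^{w'}\le2Q^w$. This gives
\[
c(a^\circ)=Q^w(rR^2)^\alpha c(x),\qquad c(e)\le3NQ^w(2drR)^\alpha .
\]
So $c(e)/c(a^\circ)=o(\epsilon^2)$. Since $\sqrt c$ is subadditive for $\alpha\le2$, we have $c(a)=(1+o(\epsilon))c(a^\circ)$. Divide the lattice estimator by $Q^w(rR^2)^\alpha$. As an estimator of $c(x)$, the result has expected loss at most $1+o(1)$, for the bounded loss in \eqref{eq:loss}.

\medskip
{\em Step 4: simulation by a real linear sketch.} The coset $z+T\Gamma$ determines $a+\Gamma$, and hence $a+\Lambda$. Let $x_U$ be the orthogonal projection of $x$ onto $U$. Condition on the seed and on $x$, with $|x|\le R^{1/2}$. We compare the laws, modulo $T\Gamma$, of
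\[
R^2x+G,\qquad R^2x+G+\zeta,\qquad R^2x_U+h+G+\zeta,\qquad R^2x_U+G+\zeta .
\]
Here $\zeta$ is drawn independently, and $h$ is the vector given by \eqref{eq:weak} for $y=R^2(x-x_U)$.

Shifting a standard normal vector by $u$ changes its law by at most $|u|$ in total variation. By \eqref{eq:zeta}, the first two laws are therefore within $d^2/R$. The second and third are equal, because $y-h\in V$ and $\zeta$ is uniform on $V/T\Gamma$. The last two are within $|h|/R^3\le(\delta R)^{-1/2}$, because $h$ is supported on the earlier pools.

The last vector can be generated from $x_U$, the seed and independent randomness. Apply the estimator of Step 3 to it in place of $z$. The loss is bounded, so \eqref{eq:loss} holds eventually. The subspace $U$ depends only on the seed and the stage, so Proposition~\ref{prop:prior} gives
\[
\E\,\mu(w,r)\ge(1-\delta)\,\E\dim U\ge\frac{(1-\delta)(1-13\delta)}{\epsilon^2J^*_\alpha}.
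\]
Take expectations in \eqref{eq:budget}, use \eqref{eq:length}, and let $\delta\to0$.
\end{proof}

By Theorems~\ref{thm:rows} and~\ref{thm:bits}, the ratio $J_\alpha/J^*_\alpha$ is the asymptotic relative efficiency (ARE) of the classical sketch with independent rows. It measures both rows against the best linear sketch and bits against the best algorithm. Table~\ref{tab} collects the consequences of Proposition~\ref{prop:fisher}, using $\bar J_1=2\sqrt2/\pi$ and the Cauchy value $J_1=1/2$.

\begin{table}[!ht]
\caption{Leading constants. Rows are measured in units of $\epsilon^{-2}$, and bits in units of $\epsilon^{-2}\log_2(n^{1/\alpha}M)$. Limits in $\alpha$ are taken after the limit \eqref{eq:regime}.}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Index & Optimum, $1/J^*_\alpha$ & Independent rows, $1/J_\alpha$ & ARE\\
\hline
$\alpha\to0$ & $1$ & $1$ & $1$\\
$\alpha=1$ & between $1.11$ and $2$ & $2$ & at least $0.555$\\
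$\alpha\to2$ & $2$ & $2$ & $1$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
By Theorem~\ref{thm:rows}, a linear sketch with $m$ rows has worst-case relative mean squared error at least about $1/\{(1+3\alpha)m\}$ on signed data. The value $1/m$, which \cite{CC} found for both their sketches, is therefore the limit of what any linear sketch can achieve as $\alpha\to0$. In terms of bits, the cost $\alpha^{-1}\log_2n$ of storing each heavy-tailed row cannot be avoided by any algorithm in the regime \eqref{eq:regime}.
\end{remark}

\section{Conclusion}\label{sec:conclude}

For every fixed $\alpha\in(0,2)$, and in the regime \eqref{eq:regime}, the search for the best streaming algorithm for $\sum_i|a_i|^\alpha$ reduces to choosing a multivariate stable law with large Fisher information per dimension. Subsampling, modular arithmetic and nonlinear updates give no further first-order saving.

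Two questions remain open. First, we have not determined whether dependence between rows ever helps. We conjecture that it does not, that is, $J(A)\le J_\alpha\rank A$ for every $A$. By Theorem~\ref{thm:bits}, this one inequality would make the classical sketch optimal for every $\alpha$. Second, Proposition~\ref{prop:lattice} uses very long streams with large intermediate counts. We do not know whether the same constant holds for streams of polynomial length.

\begin{thebibliography}{99}

\bibitem[Alon \emph{et al.}(1999)]{AMS}
Alon, N., Matias, Y. \& Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{J. Comput. System Sci.} \textbf{58}, 137--147.

\bibitem[Banaszczyk(1993)]{Ban}
Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} \textbf{296}, 625--635.

\bibitem[Barato \& Seifert(2015)]{BS}
Barato, A. C. \& Seifert, U. (2015). Thermodynamic uncertainty relation for biomolecular processes. \emph{Phys. Rev. Lett.} \textbf{114}, 158101.

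\bibitem[Burr \emph{et al.}(2018)]{BGK}
Burr, M., Gao, S. \& Knoll, F. (2018). Optimal bounds for Johnson--Lindenstrauss transformations. \emph{J. Mach. Learn. Res.} \textbf{19}.

\bibitem[Clifford \& Cosma(2012)]{CC}
Clifford, P. \& Cosma, I. A. (2012). A statistical analysis of probabilistic counting algorithms. \emph{Scand. J. Statist.} \textbf{39}, 1--14. arXiv:0801.3552.

\bibitem[Cormode \emph{et al.}(2003)]{CDIM}
Cormode, G., Datar, M., Indyk, P. \& Muthukrishnan, S. (2003). Comparing data streams using Hamming norms (how to zero in). \emph{IEEE Trans. Knowl. Data Eng.} \textbf{15}, 529--540.

\bibitem[Ganguly(2008)]{Ganguly}
Ganguly, S. (2008). Lower bounds on frequency estimation of data streams. In \emph{Computer Science Symposium in Russia (CSR)}.

\bibitem[Gill \& Levit(1995)]{GL}
Gill, R. D. \& Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

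\bibitem[Grayson(1984)]{Grayson}
Grayson, D. R. (1984). Reduction theory using semistability. \emph{Comment. Math. Helv.} \textbf{59}, 600--634.

\bibitem[Gribelyuk \emph{et al.}(2025)]{GLWYZ}
Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H. \& Zhou, S. (2025). Lifting linear sketches: optimal lower bounds and adversarial robustness. In \emph{Symposium on Theory of Computing (STOC)}.

\bibitem[Indyk(2006)]{Indyk}
Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM} \textbf{53}, 307--323.

\bibitem[Kane \emph{et al.}(2010)]{KNW}
Kane, D. M., Nelson, J. \& Woodruff, D. P. (2010). On the exact space complexity of sketching and streaming small norms. In \emph{Symposium on Discrete Algorithms (SODA)}, pp. 1161--1178.

\bibitem[Last \& Penrose(2017)]{LP}
Last, G. \& Penrose, M. (2017). \emph{Lectures on the Poisson process}. Cambridge University Press.

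\bibitem[Li(2008)]{Li}
Li, P. (2008). Estimators and tail bounds for dimension reduction in $l_\alpha$ $(0<\alpha\le2)$ using stable random projections. In \emph{Symposium on Discrete Algorithms (SODA)}.

\bibitem[Li \emph{et al.}(2014)]{LNW}
Li, Y., Nguyen, H. L. \& Woodruff, D. P. (2014). Turnstile streaming algorithms might as well be linear sketches. In \emph{Symposium on Theory of Computing (STOC)}.

\bibitem[Pettie \& Wang(2021)]{PW21}
Pettie, S. \& Wang, D. (2021). Information theoretic limits of cardinality estimation: Fisher meets Shannon. In \emph{Symposium on Theory of Computing (STOC)}. arXiv:2007.08051.

\bibitem[Pettie \& Wang(2025)]{PW25}
Pettie, S. \& Wang, D. (2025). Sketching, moment estimation, and the L\'evy--Khintchine representation theorem. In \emph{Innovations in Theoretical Computer Science (ITCS)}.

\bibitem[Woodruff \& Yang(2019)]{WY}
Woodruff, D. P. \& Yang, G. (2019). Separating $k$-player from $t$-player one-way communication, with applications to data streams. In \emph{International Colloquium on Automata, Languages and Programming (ICALP)}. arXiv:1905.07135.

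\bibitem[Zolotarev(1986)]{Zol}
Zolotarev, V. M. (1986). \emph{One-dimensional stable distributions}. American Mathematical Society, Providence, RI.

\end{thebibliography}

\end{document}
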